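# How Fast May λ Grow? Halting of the (1+λ)-ES with Spherical and Gaussian Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud's halting theorem for the $(1+\lambda_t)$-ES with a capped multiplicative step-size rule requires Gaussian mutations and $\lambda_t=O(t^\zeta)$ with $\zeta<1$. We study how far this condition can be relaxed, for the same rule and any fixed dimension $d\ge2$.

For mutations uniform on the sphere, the critical exponent is exactly 1. If $\lambda_t=O(t)$, the algorithm almost surely halts on every continuous function with finite level-set condition number. If $\lambda_t=\Omega(t\log^\gamma t)$ with $\gamma>2$, then from suitable initial conditions it has a positive probability of running forever, away from the optimum, on a Lipschitz quasi-convex function with condition number arbitrarily close to 1. For Gaussian mutations the critical growth is $(t!)^{1/n}$, where $n$ is the number of consecutive rejections that force halting.

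## 1 Introduction

We study Algorithm 1, an elitist evolution strategy which stops when its step-size falls below a threshold. After describing the runs that never stop (Section 2), we show that: (i) with mutations on the sphere, linear growth of $\lambda_t$ guarantees halting on continuous functions with finite condition number (Section 3); (ii) slightly faster growth can prevent both halting and convergence (Section 4); (iii) with Gaussian mutations, the corresponding limit is factorial (Section 5).

The closest work is that of Teytaud [9], who introduced the condition number used here. For mutations on the sphere, he showed that a large enough population, growing with $t$, makes the halting criterion reliable. He proved that the criterion is eventually met for Gaussian mutations and $\lambda_t=O(t^\zeta)$, $\zeta<1$.

Other analyses force the step-size down by a lattice structure ([10], see also [2]) or by a sufficient decrease test [4,7]. Algorithm 1 has neither. Glasmachers [6] measures progress by the volume of sublevel sets, which requires mutations with a bounded density. His convergence theorem, like the linear rates of [1], is for $\lambda=1$. Direct search with random directions is known to fail when too few directions are polled [8]. The failure exhibited here comes from polling too many.

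**Algorithm 1.** The $(1+\lambda_t)$-ES with the update rule of [9, Theorem 4]. Here $0<\beta<1<\alpha$, $0<\sigma_0<\sigma_1\le\sigma_{\max}<\infty$, and $(\lambda_t)$ is a deterministic sequence of positive integers.

```
for t = 1, 2, ...
   if σ_t < σ_0, halt.
   x' = first best point among x_t + σ_t N_{t,i}, i = 1, ..., λ_t.
   if f(x') < f(x_t), accept: x_{t+1} = x',  σ_{t+1} = min(α σ_t, σ_max).
   otherwise reject:          x_{t+1} = x_t, σ_{t+1} = β σ_t.
```

## 2 The Model and the Shape of an Endless Run

Throughout, $d\ge2$. We write $B(x,r)$ for open balls, $S(x,r)$ for spheres, and $\mu$ for the uniform probability on $S(0,1)$. The $N_{t,i}$ are independent. They are *spherical* if their law is $\mu$, and *Gaussian* if it is standard normal. Let
$$n=\min\{j\ge1:\ \beta^j\sigma_{\max}<\sigma_0\},$$
so that $n$ consecutive rejections force halting.

Let $f:\mathbb R^d\to[0,\infty)$ with $f(0)=0$. The *condition number* $C(f)$ of [9] is the infimum of the $C$ for which some increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ satisfies
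$$|x|\le C\,g(f(x))\quad\text{for all }x,\tag{1}$$
$$\text{each }x\ne0\text{ is on the boundary of an open ball of radius }g(f(x))\text{ on which }f<f(x).\tag{2}$$
If $C(f)<\infty$, sublevel sets are bounded and $0$ is the only local minimum.

We use four standard facts.

- A cap $\{\omega\in S(0,1):|\omega-u|<\phi\}$, with $|u|=1$ and radius $\phi\le2$, has measure $\Theta(\phi^{d-1})$.
- If $|\omega|=1$ and $D=|z-x|>0$, then
$$|x+\omega-z|^2=(D-1)^2+D\,|\omega-(z-x)/D|^2.\tag{3}$$
- If $\nu$ is a finite measure of mass at least $q\ge0$ and $F$ is measurable, then
$$\nu\big\{x:\ \nu\{F<F(x)\}\le q\big\}\ge q.\tag{4}$$
Equality holds if the level sets of $F$ are $\nu$-null.
- (Conditional Borel–Cantelli lemma [5].) For adapted variables $X_k\in[0,1]$, almost surely, $\sum X_k$ diverges whenever the sum of their conditional expectations given the past diverges.

**Lemma 1: endless runs.** *Let $f$ be continuous with $C(f)<\infty$, and let the mutations be spherical. Almost surely, if the algorithm never halts, then $v_\infty=\lim f(x_t)>0$ and there are $t_0,m,\sigma$ with the following property. From time $t_0$ on, the accepted generations are exactly $t_0,t_0+m,t_0+2m,\dots$, and each of them has $\sigma_t=\sigma$ and $|x_t|<\sigma$.*

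**Proof:** An endless run makes infinitely many moves of length at least $\sigma_0$. If $v_\infty=0$, then continuity and (1) give $x_t\to0$, which is impossible.

The set $U=\{f<v_\infty\}$ is bounded and open. Each of its components contains a local minimum of $f$, so $U$ is connected. By (2), its closure contains $\{f=v_\infty\}$.

Let $(x,\sigma)$ be a limit point of $(x_t,\sigma_t)$. No offspring ever lies in $U$. The conditional Borel–Cantelli lemma, applied to all balls with rational center and radius, therefore shows that $S(x,\sigma)$ misses $U$. As $x\in\overline U$ and $U$ is connected,
$$U\subset B(x,\sigma).\tag{5}$$

Let $y_k$ be the successive distinct parents and $\ell_k=|y_{k+1}-y_k|$. By (5), every limit point $(y,y',\ell')$ of $(y_k,y_{k+1},\ell_{k+1})$ satisfies $|y-y'|\le\ell'$. Hence
$$\limsup\,(\ell_k-\ell_{k+1})\le0.\tag{6}$$
Also $\ell_{k+1}=\beta^j\min(\alpha\ell_k,\sigma_{\max})$, where $j<n$ is the number of rejections between the two moves. So for large $k$, either $\ell_{k+1}$ is one of the finitely many numbers $\beta^j\sigma_{\max}$, or $\ell_{k+1}/\ell_k$ is one of the finitely many numbers $\alpha\beta^j$ that are at least 1.

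Since $\ell_k\le\sigma_{\max}$, the sequence $(\ell_k)$ takes finitely many values. By (6) it is eventually nondecreasing, hence eventually equal to a constant $\sigma$. Then $j$ is eventually constant too. Finally, (5) and $0\in U$ give $|y_k|<\sigma$ for large $k$. □

## 3 Choosing λ_t in the Spherical Case: Linear Growth Is Safe

**Theorem 2: almost sure halting.** *Let $f$ be continuous with $C(f)<\infty$, and let the mutations be spherical. Assume one of the following:*

- *(a) $\lambda_t=O(t)$;*
- *(b) $(\lambda_t)$ is nondecreasing and $\sum_t1/\lambda_t=\infty$.*

*Then Algorithm 1 almost surely halts.*

**Remark A.** Case (a) includes populations logarithmic in $t$. For continuous functions, it therefore complements the consistency result [9, Corollary 3] with a halting theorem for the same mutations.

The idea is that a generation of an endless run has a fixed chance of ruling out forever a cap of directions of measure about $1/\lambda_t$. The sphere of directions is then exhausted.

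Suppose that the theorem fails. The triple $(t_0,m,\sigma)$ of Lemma 1 ranges over a countable set. So there are deterministic $t_0,m,\sigma$ and $v_0>0$, and an event $E$ of positive probability, on which the conclusion of Lemma 1 holds and $v_\infty>v_0$. Rescale so that $\sigma=1$.

Fix $C,g$ satisfying (1) and (2). Choose $0<\rho\le\min(1/4,g(v_0))$ such that $f<v_0$ on $B(0,(C+1)\rho)$. The sets
$$\Gamma(v)=\{z:\ f<v\text{ on }B(z,\rho)\}$$
are compact and increase with $v$. By (2), if $g(f(x))\ge\rho$, then $\Gamma(f(x))$ contains a point at distance $\rho$ from $x$. In the next two lemmas, implied constants depend only on $d$ and $\rho$.

**Lemma 3: enclosure.** *There are $A,\theta_0>0$, depending only on $d$ and $\rho$, such that the following holds. If $v\ge v_0$, $|x|<1$, $0<\theta\le\theta_0$ and $\mu\{\omega:f(x+\omega)<v\}\le\theta^{d-1}$, then*
$$|z-x|\le1-\rho+A\theta^2\quad\text{for all }z\in\Gamma(v).$$

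**Proof:** Write $D(z)=|z-x|$. If $z\in\Gamma(v)$ and $|D(z)-1|<\rho$, then (3) gives a cap of squared radius at least $\rho(\rho-|D(z)-1|)/2$ on which $f(x+\omega)<v$. Consequently, for suitable $A$ and $\theta_0$,
$$|D(z)-1|\ge\rho-A\theta^2>\rho/2\quad\text{for all }z\in\Gamma(v).\tag{7}$$

It remains to show that the compact set $W=\{z\in\Gamma(v):D(z)\ge1\}$ is empty. Otherwise, let $z$ minimize $f$ on $W$. If $g(f(z))\ge\rho$, there is $z'\in\Gamma(f(z))\subset\Gamma(v)$ with $|z'-z|=\rho$. By (7), $z'\in W$. But $f(z')<f(z)$, a contradiction.

So $g(f(z))<\rho$, and $|z|<C\rho$ by (1). The segment $[0,z]$ then lies in $\Gamma(v)$. It contains a point with $D=1$, contradicting (7). □

We let the recursion continue after halting, so that the following objects are always defined. Put
$$y_k=x_{t_0+km},\qquad L_k=\lambda_{t_0+km},\qquad s_k=L_k^{-1/(d-1)}.$$
Let $\omega_k$ be the first mutation vector of generation $t_0+km$ that minimizes $f(y_k+\omega)$. On $E$ we have $y_{k+1}=y_k+\omega_k$. The quantity $\phi_k=|\omega_k+\omega_{k+1}|$ measures how far step $k+1$ is from reversing step $k$.

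Call step $k$ *$\theta$-accurate* if
$$\mu\{\omega:f(y_k+\omega)<f(y_k+\omega_k)\}\le\theta^{d-1}.$$
By (4), for $\theta\le1$ this has conditional probability at least $1-\exp(-L_k\theta^{d-1})$. By a union bound over the $L_k$ vectors, there is $\kappa=\kappa(d)>0$ such that $\phi_{k-1}\ge\kappa s_k$ has probability at least $1/2$, given the past before step $k$.

Fix a small $\eta>0$. For $k\ge2$, let $G_k$ be the event that all of the following hold:

- steps $k-2$, $k-1$ and $k+1$ are $\eta^2s_k$-accurate;
- if $\phi_{k-2}>\eta s_k$, then step $k$ is $\eta^2s_k$-accurate;
- if $\phi_{k-2}\le\eta s_k$, then $\phi_{k-1}\ge\kappa s_k$.

**Lemma 4: a cap is ruled out.** *If $\eta$ is small enough in terms of $d$ and $\rho$, then on $E\cap G_k$,*
$$|\omega_j-\omega_{k-2}|>\eta^2s_k\quad\text{for all }j\ge k+2.$$

**Proof:** Write $s=s_k$ and $\theta=\eta^2s$, and shift the indices so that $k=2$. Suppose $|\omega_j-\omega_0|\le\theta$ for some $j\ge4$. Choose $z^-,z^+\in\Gamma(f(y_4))$ at distance $\rho$ from $y_j$ and $y_{j+1}$ respectively. By Lemma 3,
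$$|z^\pm-y_i|\le1-\rho+A\theta^2\quad\text{whenever step }i\in\{0,1,2,3\}\text{ is }\theta\text{-accurate}.\tag{8}$$
This bounds the norms of $z^+-y_0$ and $y_1-z^-$. On the other hand,
$$\langle z^+-y_0,\omega_0\rangle+\langle y_1-z^-,\omega_0\rangle\ge1+\langle\omega_j,\omega_0\rangle-2\rho\ge2(1-\rho)-\theta^2/2.$$
So both scalar products equal $1-\rho+O(\theta^2)$, and
$$z^+=y_1-\rho\omega_0+e^+,\qquad z^-=y_1-(1-\rho)\omega_0+e^-,$$
with $|e^\pm|=O(\theta)$ and $\langle e^\pm,\omega_0\rangle=O(\theta^2)$.

We use the following computation twice. Let $z=y_{i+1}-\rho\omega_i+e$, with $|e|=O(\tau)$, $\langle e,\omega_i\rangle=O(\tau^2)$ and $\tau\le1$. Then
$$|y_{i+2}-z|^2=|\omega_{i+1}+\rho\omega_i-e|^2=(1-\rho)^2+\rho\phi_i^2+O(\tau\phi_i+\tau^2).$$
Therefore
$$|y_{i+2}-z|\le1-\rho+A\tau^2\quad\Longrightarrow\quad\phi_i=O(\tau).\tag{9}$$

If $\phi_0>\eta s$, step 2 is $\theta$-accurate. Apply (8) and (9) with $i=0$, $z=z^+$ and $\tau=\theta$. This gives $\phi_0=O(\eta^2s)$, a contradiction for small $\eta$.

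If $\phi_0\le\eta s$, write $z^-=y_2-\rho\omega_1+e$ with $e=e^--(1-\rho)(\omega_0+\omega_1)$. Then $|e|=O(\eta s)$ and
$$\langle e,\omega_1\rangle=\langle e^-,\omega_0+\omega_1\rangle-\langle e^-,\omega_0\rangle-(1-\rho)\phi_0^2/2=O(\eta^2s^2).$$
Step 3 is $\theta$-accurate, so (8) and (9), with $i=1$, $z=z^-$ and $\tau=\eta s$, give $\phi_1=O(\eta s)$. For small $\eta$ this contradicts $\phi_1\ge\kappa s$. □

**Proof of Theorem 2:** Call $k\ge2$ *eligible* if $L_j\ge L_k/2$ for $k-2\le j\le k+1$. For eligible $k$, the requirement that $G_k$ puts on each of its four steps has conditional probability bounded below. So $G_k$ has probability at least some constant $p>0$, given the past before step $k-2$.

Choose a nondecreasing sequence $\bar L_k\ge L_k$: a multiple of $k+1$ in case (a), and $L_k$ itself in case (b). We check that $\sum1/\bar L_k$ diverges over eligible indices.

- In case (a), from a non-eligible index we can move by at most 2 to an index where $L$ is less than half as large. So there is an eligible index within $O(\log k)$ of every large $k$. The interval $[2^i,2^{i+1})$ thus contributes $\Omega(1/i)$ to the sum.
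- In case (b), a non-eligible $k$ has $L_k>2L_{k-2}$. The non-eligible indices of each parity thus contribute at most a convergent geometric series.

Keep a set $I$ of eligible indices, all congruent modulo 4, over which the sum still diverges. The events $G_k$, $k\in I$, involve disjoint blocks of steps. By the conditional Borel–Cantelli lemma,
$$\sum_{k\in I}\mathbf 1_{G_k}/\bar L_k=\infty\quad\text{almost surely}.$$
For each $k\in I$ such that $G_k$ holds, consider the cap with center $\omega_{k-2}$ and radius $\frac12\eta^2\bar L_k^{-1/(d-1)}$. These radii are nonincreasing, so on $E$ the caps are disjoint by Lemma 4. Their measures are $\Omega(1/\bar L_k)$, so the sum is finite on $E$. This contradicts $P(E)>0$. □

## 4 Choosing λ_t Too Large: A Nearly Spherical Trap

**Theorem 5: failure for superlinear populations.** *Let $\epsilon>0$ and let the mutations be spherical. Assume one of the following:*

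- *$\sigma_1=\sigma_{\max}$;*
- *$\alpha\sigma_1\le\sigma_{\max}$ and $\alpha\beta^m=1$ for an integer $m$ (the one-fifth rule has $m=4$).*

*There are a nonempty open set $\mathcal O$ and a 1-Lipschitz quasi-convex function $f$, with*
$$C(f)\le1+\epsilon\quad\text{and}\quad|x|/(1+\epsilon)\le f(x)\le|x|,$$
*that have the following property. If $x_1\in\mathcal O$ and, for some $Z>0$ and $\gamma>2$,*
$$\lambda_t\ge Z\,t\log^\gamma(t+1)\quad\text{for all }t,\tag{10}$$
*then with positive probability the algorithm never halts and $|x_t|>\sigma_1/2$ for all $t$. For fixed $\gamma$, this probability tends to 1 as $Z\to\infty$, uniformly in $x_1$ and $(\lambda_t)$.*

We first draw two consequences.

**Corollary 6.** *Let the mutations be spherical.*

1. *The condition $\lambda_t=O(t^\zeta)$ guarantees almost sure halting, for all initial conditions and all continuous $f$ with $C(f)<\infty$, if and only if $\zeta\le1$.*
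2. *In the setting of Theorem 5, let $x_1\in\mathcal O$, $\gamma>2$, and let $\lambda_t=\lambda$ be constant. With probability tending to 1 as $\lambda\to\infty$, $|x_t|>\sigma_1/2$ for all $t\le\lambda/\log^\gamma\lambda$.*

**Proof of the corollary:** Part 1 combines Theorems 2 and 5. For part 2, fix $\gamma'\in(2,\gamma)$. For large $\lambda$, (10) holds on the stated range of $t$ with exponent $\gamma'$ and $Z=\log^{\gamma-\gamma'}\lambda$. Later population sizes do not affect this part of the run. □

**Remark B.** The trap has sublevel sets of diameter barely above the step-size. The algorithm bounces between their two ends and improves slightly at each bounce, so the step-size never falls below $\sigma_1$. Lemma 4 suggests that the direction of the bounces must keep finding unused parts of the sphere. We make it follow the path below.

**Lemma 7: a path of directions.** *For $M>0$ and $\eta\in(0,1)$, there are an integer $J\ge1$, unit vectors $u_k$, and positive numbers $\eta\ge\delta_1\ge\delta_2\ge\dots\to0$ such that, for all $j,k\ge1$:*

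- *(P1) $|u_{k+1}-u_k|\le\eta\delta_k$ and $|u_j-u_k|\le1/2$;*
- *(P2) if $j\ge k+J$, then $|u_j-u_k|>M\delta_k$;*
- *(P3) $\delta_{k+J}^2\ge(1-\eta)\delta_k^2$;*
- *(P4) $\delta_k^{-(d-1)}=O(k\log^b(k+1))$ for every $b>1$.*

**Proof:** For $i\ge16$, let $Q_i$ be the least even integer above $i\log i\,(\log\log i)^2$, and let $H_i=\sum_{16\le l<i}1/Q_l$. Then $(H_i)$ is bounded and $Q_{i+1}/Q_i\to1$. Layer $i$ is the grid
$$\{H_i\}\times\{0,1/Q_i,\dots,1\}^{d-2}\subset\mathbb R^{d-1},$$
which is a single point if $d=2$.

Since $Q_i+1$ is odd, the usual back-and-forth path along grid edges visits each point of the layer once and joins two opposite corners. Traverse successive layers in alternate directions. Join layer $i$ to layer $i+1$ by an edge of length $1/Q_i$, counted in layer $i$. In the resulting bounded polygonal line, an edge of layer $i$ is at distance at least $1/Q_{i+1}$ from every later edge except the next one.

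Cut every edge into $J/2$ equal pieces, with $J$ even. Let the $u_k$ be the images of the successive subdivision points under a fixed bi-Lipschitz map into a spherical cap of diameter $1/2$. Put $\delta_k=c/Q_i$ for points of layer $i$. A small $c$ gives (P2), and then a large $J$ gives (P1). Dropping finitely many initial terms gives (P3) and $\delta_1\le\eta$. Finally, a point of layer $i$ has index $k=\Omega(iQ_i^{d-2})$. So $i=O(k)$ and $Q_i^{d-1}=O(kQ_i/i)$, which gives (P4). □

**The function.** Rescale so that $\sigma_1=1$. Choose $\rho\in(1/4,1/2)$ such that $a=1/2-\rho$ satisfies $2a/\rho\le\epsilon$. Apply Lemma 7 with $M=6/a$ and with $\eta\le a$ small in terms of $\rho$ and $\beta$. Set
$$h_k=\delta_k^2,\qquad p_k=\sqrt{a^2+h_k}\;u_k,\qquad\rho_k=\rho+\eta h_k/k.$$
Let $P_k$ be the closed convex hull of $\{\pm p_j:j\ge k\}$. Define compact convex sets $P(v)$ as follows:

- $P(v)=(v/\rho)\bigcap_kP_k$ for $0\le v\le\rho$;
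- $P(v)=\tau P_k+(1-\tau)P_{k+1}$ for $v=\tau\rho_k+(1-\tau)\rho_{k+1}$, $\tau\in[0,1]$;
- $P(v)=P_1$ for $v\ge\rho_1$.

Interpolating nested convex sets by Minkowski sums is a classical way to build counterexamples; see [3] and its references.

The sets $P(v)$ are symmetric, nondecreasing in $v$, and continuous in the Hausdorff metric. Let $f(x)$ be the unique $v$ with $\operatorname{dist}(x,P(v))=v$. Then
$$\{f\le v\}=P(v)+\overline B(0,v),\qquad\{f<v\}=P(v)+B(0,v).$$
So $f$ is even, quasi-convex and 1-Lipschitz, and it satisfies (2) with $g(v)=v$. Since $0\in P(v)\subset\overline B(0,2av/\rho)$, we have $f(x)\le|x|\le(1+\epsilon)f(x)$, and $C(f)\le1+\epsilon$.

Let $K_k=\{f\le\rho_k\}=P_k+\overline B(0,\rho_k)$. The run will be confined to the sets $\pm R_k$, where
$$R_k=\Big\{x:\ \big||x|^2-\tfrac14-h_k\big|<\tfrac12h_k,\quad|x-p_k|^2<\rho^2+h_k\Big\}.$$

**Lemma 8: one bounce.** *If $\eta$ is small enough, there is $c>0$ such that every $x\in R_k$ admits an index $i\ge k$ for which:*

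1. *$x\notin K_i$;*
2. *$\mu\{\omega:x+\omega\in K_i\}\ge c\,\delta_k^{d-1}$;*
3. *every point of $K_i\cap S(x,1)$ lies in $-R_j$ for some $j$ with $k\le j<k+J$.*

**Proof:** Implied constants depend only on $\rho$. Write $h=h_k$, $\hat x=x/|x|$ and $\xi=|x|^2-1/4\in(h/2,3h/2)$. For $j\ge k$ put
$$F_j=|x+p_j|^2-(1-\rho)^2=(|x|+|p_j|)^2-(1-\rho)^2-|x||p_j|\,|\hat x-u_j|^2.\tag{11}$$
We have $|x|+|p_j|\le1-\rho+h/a$ and $|x||p_j|\ge a/2$. Thus $F_j\le2h/a-\frac a2|\hat x-u_j|^2$, and
$$F_j\ge-h\quad\Longrightarrow\quad|\hat x-u_j|\le3\delta_k/a.\tag{12}$$
The parallelogram law gives $F_k=2\xi+2h+\rho^2-|x-p_k|^2>2h$. Hence (12) and (P2) show that
$$F_j<-h\quad\text{for }j\ge k+J.\tag{13}$$

Let $i$ be the last index with $F_i\ge\eta h$, so $k\le i<k+J$. By (P3), $|p_i|-|p_{i+1}|=O(\eta h)$. By (12) and (P1), $|\hat x-u_i|^2-|\hat x-u_{i+1}|^2=O(\eta h)$. So (11) gives $F_i-F_{i+1}=O(\eta h)$, and therefore
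$$|x+p_j|\le1-\rho+O(\eta h)\quad\text{for all }j\ge i.\tag{14}$$
For every $j$, (12) at index $k$ and (P1) give $|\hat x-u_j|\le1$, that is, $\langle\hat x,u_j\rangle\ge1/2$. As $|p_j|\le|x|$, it follows that
$$|x-p_j|\le|x|\le1-\rho-a/2.\tag{15}$$

*Claim 1.* By (14) and (15), $K_i\subset\overline B(x,1+O(\eta h))$. If $x\in K_i$, then $-x\in K_i$. But $|2x|^2>1+2h$, which is a contradiction for small $\eta$.

*Claim 2.* The set $K_i$ contains $B(-p_i,\rho)$, and $1-\rho+\eta h/2\le|x+p_i|\le1$. By (3), this ball meets $S(x,1)$ in a cap of squared radius at least $\rho\eta h/2$.

*Claim 3.* Let $x'=x+\omega\in K_i$ with $|\omega|=1$. Then $\sup_{p\in P_i}\langle p-x,\omega\rangle\ge1-\rho_i$. So some $p=\pm p_j$ with $j\ge i$ satisfies
$$\langle p-x,\omega\rangle\ge1-\rho-2\eta h.$$
By (15), $p=-p_j$. Moreover $F_j\ge-4\eta h\ge-h$, so $j<k+J$ by (13), and $(1-\eta)h\le h_j\le h$.

Put $q=x+(1-\rho)\omega$ and $e=p-q$. The last display and (14) give $\langle e,\omega\rangle=O(\eta h)$ and $|e|^2=O(\eta h)$. Hence
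$$|x'+p_j|^2=|\rho\omega-e|^2=\rho^2+O(\eta h)<\rho^2+h_j.$$

It remains to control $\xi'=|x'|^2-1/4$. From $(1-\rho)\omega=p-x-e$ and (12), we get $\omega=-u_j+O(\delta_k)$. So $\langle p,e\rangle=O(\sqrt\eta\,h)$, and $|q|^2=a^2+h_j+O(\sqrt\eta\,h)$. On the other hand, $q=\rho x+(1-\rho)x'$ gives
$$|q|^2=\rho|x|^2+(1-\rho)|x'|^2-\rho(1-\rho)=a^2+\rho\xi+(1-\rho)\xi'.$$
Comparing the two expressions,
$$\xi'-h_j=-\frac{\rho}{1-\rho}\,(\xi-h_j)+O(\sqrt\eta\,h).$$
Since $\rho/(1-\rho)<1$ and $|\xi-h_j|\le(1/2+\eta)h$, we obtain $|\xi'-h_j|<h_j/2$ for small $\eta$. Thus $x'\in-R_j$. □

**Proof of Theorem 5:** Let $\mathcal O=R_1\cap\operatorname{int}K_1$. This open set contains $\sqrt{1/4+h_1}\,u_1$.

Consider a generation with step-size 1 and parent in $\pm R_k$. By symmetry, Lemma 8 applies with either sign. If some offspring falls in the sublevel set $K_i$, then so does the best one. It is accepted and lies in $\mp R_j$ with $j<k+J$. Call this event a bounce.

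If $\sigma_1=\sigma_{\max}$, the step-size after a bounce is again 1. In the other case it becomes $\alpha$. For small $\eta$, $\operatorname{diam}K_1\le1+O(\eta^2)<1/\beta$. The step-sizes $\alpha,\alpha\beta,\dots,\alpha\beta^{m-1}=1/\beta$ are then all rejected, and the step-size returns to 1. So as long as every generation with step-size 1 is a bounce, the algorithm does not halt and $|x_t|>1/2$.

Fix $b\in(1,\gamma-1)$. After $l-1$ bounces, the next attempt takes place at a time $t\ge l$ and from an index $k\le Jl$. By Lemma 8, (P4) and (10), it fails with conditional probability at most
$$\exp\big(-c\lambda_t\delta_{Jl}^{d-1}\big)\le\pi_l:=\exp\big(-c'Z\log^{\gamma-b}(l+1)\big),$$
where $c'>0$ does not depend on $l$ or $Z$. Each $\pi_l$ is less than 1, and $\sum\pi_l<\infty$ because $\gamma-b>1$. So $\prod_l(1-\pi_l)$ is positive, and it tends to 1 as $Z\to\infty$. □

## 5 The Gaussian Case: The Limit Is Factorial

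**Theorem 9: Gaussian mutations.** *Let the mutations be Gaussian.*

1. *If $f$ is any Borel function with $\{f\le f(x_1)\}$ bounded, and $\lambda_t=O((t!)^{1/n})$, then Algorithm 1 almost surely halts.*
2. *If $f$ is continuous with $C(f)<\infty$, $x_1\ne0$, and $\lambda_t=\lceil(t!)^\zeta\rceil$ with $\zeta>1/n$, then with positive probability it never halts.*

As in [6], we follow the volume of the sublevel set. Acceptances then resemble records in a growing population [11].

**Proof:** Let $X=\{f\le f(x_1)\}$, $V(x)=\operatorname{vol}\{f<f(x)\}$ and $V_t=V(x_t)$. While the algorithm runs, the density of each offspring on $X$ lies between two constants $0<b_1\le b_2$.

*Part 1.* If $V_1=0$, every generation is almost surely rejected. Otherwise put
$$\Lambda_t=\max(\lambda_t,\dots,\lambda_{t+n}),\qquad q_t=\lambda_t/\Lambda_t,\qquad w_t=\min\big(V_1,1/(2b_2)\big)/\Lambda_t.$$
Suppose the algorithm is running at time $t$. By (4), $V_{t+1}\le w_t$ has conditional probability at least $1-e^{-b_1\lambda_tw_t}=\Omega(q_t)$. Given this, each of the next $n$ generations, if executed, is rejected with conditional probability at least $1/2$. So the algorithm halts by time $t+n+1$ with conditional probability $\Omega(q_t)$.

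If $\sum q_t=\infty$, the sum diverges along some residue class modulo $n+1$, and halting is almost sure.

Suppose instead that $\sum_{t\ge t_1}q_t\le1/(2n)$ for some $t_1$. Then we can choose successively $t_{j+1}\in(t_j,t_j+n]$ with $\lambda_{t_{j+1}}=\lambda_{t_j}/q_{t_j}$. The arithmetic–geometric mean inequality gives $\lambda_{t_{k+1}}\ge(2nk)^k$. But the hypothesis gives
$$\lambda_{t_{k+1}}=O\big((t_1+nk)^{k+t_1/n}\big)=o\big((2nk)^k\big),$$
a contradiction.

*Part 2.* By (2), $V_1>0$ and no level set has a Lebesgue density point. So level sets are null. By the equality case of (4), $V$ maps volume on $X$ to Lebesgue measure on $[0,V_1]$.

Given the past, the probability that generation $t$ is accepted and the next $j$ generations are executed and rejected is therefore at most
$$\int_0^\infty b_2\lambda_t\,e^{-b_1\lambda_{t+j}w}\,dw=\frac{b_2\lambda_t}{b_1\lambda_{t+j}}\le\frac{2b_2}{b_1}\,t^{-j\zeta}.\tag{16}$$

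Fix an integer $H>n$ with $\alpha^{H-n}\beta^n\ge1$. Call $t$ *bad* if generation $t$ is accepted and at least $n$ of the next $H$ generations are executed and rejected. The first $n$ of these rejections form runs, each preceded by an acceptance, and they can be placed in at most $\binom Hn$ ways. Applying (16) to each run shows that $t$ is bad with conditional probability $O(t^{-n\zeta})$. This is summable.

Suppose that generation $t$ is accepted, $\sigma_{t+1}=\sigma_{\max}$, and $t$ is not bad. During the next $H$ generations the step-size stays at least $\beta^{n-1}\sigma_{\max}\ge\sigma_0$. By the choice of $H$, some acceptance among them brings it back to $\sigma_{\max}$. By induction, the algorithm never halts if no later time is bad either.

Now take $T$ large. With positive probability, generations $1,\dots,T-1$ are all accepted and $V_T>V_1/2$. In that case $\sigma_T=\sigma_{\max}$. Given this event, the probability that generation $T$ is rejected or that some $t\ge T$ is bad is at most
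$$e^{-b_1\lambda_TV_1/2}+O\Big(\sum_{t\ge T}t^{-n\zeta}\Big)<1.\qquad\square$$

## 6 Discussion: Population Growth, Mutations, Conditioning

The growth condition of [9, Theorem 4] plays very different roles for the two mutation laws. On continuous functions with finite condition number:

- With spherical mutations, halting is guaranteed for $\lambda_t=O(t^\zeta)$ exactly when $\zeta\le1$. Assuming quasi-convexity and $C(f)\le1+\epsilon$ does not raise this exponent.
- With Gaussian mutations, halting is guaranteed for $\lambda_t=O((t!)^\zeta)$ exactly when $\zeta\le1/n$. The positive half needs only measurability and a bounded initial sublevel set.

The two failures also differ in kind. An endless Gaussian run still converges to the optimum almost surely, because every neighborhood of $0$ is sampled with probability bounded below at each generation. An endless spherical run almost surely stays away from it, by Lemma 1. Corollary 6 shows an effect for constant populations as well: on one fixed function, the number of generations needed to approach the optimum grows at least almost linearly in $\lambda$.

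The results have limits. The dimension is fixed and the constants depend on it. The trap is tuned to $\sigma_1$, and is analyzed from a particular open set of starting points. It is quasi-convex and Lipschitz, and we do not know the critical growth for convex or smooth functions.

A logarithmic gap also remains. Populations $\lceil t\log(t+1)\rceil$ are safe, while $\lceil t\log^\gamma(t+1)\rceil$ can fail for every $\gamma>2$. We leave open whether $\sum1/\lambda_t=\infty$ is the exact criterion for nondecreasing populations.
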